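\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mar}{\hat\gamma_p}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Optimal Rate of Generalized Margin Maximization\\ and a Mirror Descent Method That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

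\begin{abstract}
On separable data, mirror descent with potential $\frac1p\norm{\cdot}_p^p$ converges in direction to the $\ell_p$ maximum-margin classifier. It does so very slowly, and a long line of work has produced faster variants. We determine how fast any deterministic first-order method can be. Let $1<p<\infty$ and $r=\max\{p,2\}$. For $n$ examples with margin $\gamma$, the optimal worst-case relative error in the margin after $T$ products with the data matrix or its transpose is
\[
\Theta_p\Big(\min\Big\{1,\ \frac{\min\{T,\log n\}}{\gamma\,T^{1+1/r}}\Big\}^{r/(r-1)}\Big),
\]
provided that $n$ and the dimension are at least polynomially large in $T$. At a fixed margin, the rate is therefore $T^{-3}$ for $p\le2$ and $T^{-(p+1)/(p-1)}$ for $p\ge2$. It is attained by a method that combines mirror descent steps with a model of the data learned during the run. The bounds match up to constants, including the dependence on $n$, and the same proofs handle $p=1$ and $p=\infty$. In particular, an $\eps$-equilibrium of an $n\times n$ zero-sum game takes $\Theta(\eps^{-2/3}\log n)$ deterministic matrix-vector products.
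\end{abstract}

\section{Introduction}

An overparameterized model can fit its training set in many ways, and the optimization algorithm decides which fit is returned. In linear classification this choice is well understood. Gradient descent selects the $\ell_2$ maximum-margin direction \cite{soudry}. Sun, Ahn, Thrampoulidis and Azizan \cite{sun22} showed that mirror descent with potential $\frac1p\norm{\cdot}_p^p$, which they call $p$-GD, selects the $\ell_p$ maximum-margin direction, at about the cost of gradient descent per step.

The number of steps is the obstacle. The error of $p$-GD decays only polylogarithmically, and \cite{sun22} note the need for faster variants. For $p=2$, larger steps and momentum have improved the margin error after $T$ steps from $1/\log T$ to roughly $1/\sqrt T$ \cite{nacson}, then $1/T$ \cite{jt21}, and then $1/T^2$ \cite{jst21}. The last rate extends to $1<p\le2$ \cite{wang23}. Normalized versions of mirror descent give slower polynomial rates for potentials of higher degree \cite{sun23,nmmd}. It is natural to ask \textbf{where this sequence of improvements ends, and how the answer depends on the geometry}.

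All of these methods access the data only through products with the data matrix and its transpose. In that model, Kornowski and Shamir \cite{ks} and Karmarkar, O'Carroll and Sidford \cite{kos25,kos26} showed that the best additive error is $T^{-3/2}$, up to polylogarithmic factors, when $p=1$ or $p=2$. We are not aware of a sharp exponent for any other $p$, or of a bound that is sharp up to constants for any $p$. This paper gives both. See Table~\ref{tab}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Additive error, earlier & Additive error, here & Fixed margin, here\\
\hline\hline
$p=1$ & $\tilde\Theta(T^{-3/2})$ \cite{ks,kos26} & $\Theta\big((\log n/T)^{3/2}\big)$ & \\
$1<p<2$ & $\tilde O(T^{-1})$ \cite{nesterov} & $\Theta_p(\log n/T^{3/2})$ & $\tilde\Theta(T^{-3})$\\
$p=2$ & $\tilde\Theta(T^{-3/2})$ \cite{ks,kos26} & $\Theta(\log n/T^{3/2})$ & $\tilde\Theta(T^{-3})$\\
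$2<p<\infty$ & $\tilde O(T^{-1/2-1/p})$ \cite{nn85,nesterov} & $\Theta_p(\log n/T^{1+1/p})$ & $\tilde\Theta(T^{-(p+1)/(p-1)})$\\
$p=\infty$ & $\tilde O(T^{-1/2})$ \cite{fs} & $\Theta(\log n/T)$ & $\tilde\Theta(T^{-1})$\\
\hline
\end{tabular}
\caption{\textbf{Worst-case error in the $\ell_p$ margin after $T$ deterministic matrix-vector products}, for $\log n\le T\le n^{1/4}-2$ and dimension $d=n$. Tildes hide logarithmic factors. For $1<p<\infty$ our upper bounds do not depend on $d$.}
\label{tab}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}
\item We give a deterministic method, built on the $p$-GD step, that attains the rates in Table~\ref{tab} (Theorems~\ref{thm:add} and~\ref{thm:rel}). It does not need to know the margin.
\item We prove matching lower bounds for all deterministic algorithms (Theorem~\ref{thm:lower}). They are tight simultaneously in $T$, $n$ and the margin.
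\item We obtain the query complexity, up to absolute constants, of two classical problems (Corollary~\ref{cor}). Separating data with Euclidean margin $\gamma$ takes $\Theta(\min\{\gamma^{-2},(\log n/\gamma)^{2/3}\})$ products, and solving a zero-sum game takes $\Theta(\eps^{-2/3}\log n)$.
\end{itemize}
Like \cite{ks,kos26}, we count accesses to the data. Our method solves convex subproblems between accesses, and we make no claim that it reduces running time.

\paragraph{Additional related work.}
The plan of keeping a model of the matrix, and correcting it whenever a step fails, is due to \cite{kos25,kos26}. Their corrections remove low-rank pieces and are counted by a Frobenius norm. We instead learn each example separately by online regression, which for $p\ge2$ is a version of the $p$-norm algorithm \cite{gentile,kwh}. We pay for the corrections by lowering the weight of each example according to its squared prediction error, a device from second-order regret bounds \cite{cms,sl}. The other steps draw on boosting by entropy projection \cite{kw} and on methods that repeatedly optimize over a small ball \cite{carmon,brox}. Our lower bound starts from the resisting oracle of \cite{ks}, which hides a telescoping chain of rank-one matrices. We add the $\ell_p$ geometry and two constructions that produce the logarithmic factors.

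For $p=\infty$, Sherman \cite{sherman} obtains error $\tilde O(1/T)$ with cheap iterations, but also uses products with the entrywise absolute value of the matrix. Exponential rates with dataset-dependent constants are known for $p=2$ \cite{wmw}. They do not conflict with worst-case lower bounds. The limit of mirror flow has also been studied for general potentials \cite{pesme} and for homogeneous networks \cite{jm}.

\section{Background and Problem Setting}\label{sec:bg}

Let $1\le p\le\infty$, let $1/p+1/q=1$, and put $r=\max\{p,2\}$. Write $B_p$ for the unit $\ell_p$ ball of $\R^d$ and $\Delta_n$ for the probability simplex in $\R^n$. Products, powers and absolute values of vectors are taken coordinatewise.

A dataset consists of $n\ge2$ pairs $(x_i,y_i)\in B_q\times\{\pm1\}$. Its \emph{data matrix} $A\in\R^{n\times d}$ has rows $a_i=y_ix_i$. The margin of $w$ and the maximum margin are
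\[
\gamma(w)=\min_i\inp{a_i}{w},\qquad \mar=\max_{w\in B_p}\gamma(w).
\]

\begin{definition}
A \textbf{query} returns either $Av$ for a chosen $v\in\R^d$ (a right query) or $A^\top\mu$ for a chosen $\mu\in\R^n$ (a left query). An \textbf{algorithm} chooses its queries deterministically from the earlier answers, and then outputs a vector $w\in B_p$.
\end{definition}

The gradient of a loss $\frac1n\sum_i\ell(\inp{a_i}{w})$ costs two queries. The model therefore contains full-batch $p$-GD, steepest descent, and their normalized, adaptive and momentum variants. Our question is the following.
\begin{center}
How close to $\mar$ can an algorithm bring $\gamma(w)$ with $T$ queries?
\end{center}
The answer will be expressed through
\begin{equation}\label{eq:delta}
\delta_p(T)=T^{-1/r}\min\Big\{1,\frac{\log n}{T}\Big\}.
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants, and $C_p$ depends only on $p$.

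\paragraph{Preliminaries on mirror descent.}
For $1<p<\infty$ let $\psi=\frac1p\norm{\cdot}_p^p$. Its Bregman divergence is
\[
D(z,w)=\psi(z)-\psi(w)-\inp{\nabla\psi(w)}{z-w}
=\psi(z)+\tfrac1q\norm{w}_p^p-\inp{\nabla\psi(w)}{z}.
\]
On $\Delta_n$ we use $\KL(\mu,\lambda)=\sum_i\mu_i\log(\mu_i/\lambda_i)$. The \emph{projection} of $w$ on a set is the minimizer of $D(\cdot,w)$ over that set, and likewise for $\KL$.

\begin{lemma}[Projection inequality \cite{bregman,csiszar}]\label{lem:proj}
Let $z$ belong to a compact convex set $H$. Then the projection $w^+$ of $w$ on $H$ exists, and $D(z,w^+)\le D(z,w)-D(w^+,w)$. The same holds for $\KL$ on the simplex, provided that $\KL(z,w)<\infty$.
\end{lemma}

\paragraph{Preliminaries on $\ell_p$ geometry.}
We use two classical inequalities (see \cite{bcl}):
\begin{align}
\Big\lVert\frac{z+w}2\Big\rVert_p^p+\Big\lVert\frac{z-w}2\Big\rVert_p^p&\le\frac{\norm z_p^p+\norm w_p^p}2 &&(2\le p<\infty),\label{eq:clarkson}\\
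\Big\lVert\frac{z+w}2\Big\rVert_p^2+(p-1)\Big\lVert\frac{z-w}2\Big\rVert_p^2&\le\frac{\norm z_p^2+\norm w_p^2}2 &&(1<p\le2).\label{eq:bcl}
\end{align}
The second says that $\frac12\norm\cdot_p^2$ is $(p-1)$-strongly convex. Combining the first with $\psi(\frac{z+w}2)\ge\psi(w)+\frac12\inp{\nabla\psi(w)}{z-w}$ gives
\begin{equation}\label{eq:uc}
D(z,w)\ge2\,\psi\big((z-w)/2\big)\qquad(p\ge2).
\end{equation}

\section{Mirror Descent with a Learned Model of the Data}\label{sec:alg}

Let $1<p<\infty$. We first solve a feasibility problem. We are given a nonempty compact convex set $K\subset B_p$, a vector $b\in\R^n$ and a tolerance $\eps$. Put
\[
F(z,\mu)=\inp{\mu}{b+Az},\qquad f(z)=\min_{\mu\in\Delta_n}F(z,\mu).
\]
The goal is to find $z\in K$ with $f(z)\ge-\eps$ whenever $\max_Kf\ge\eps$.

\paragraph{Parameters.}
Fix an integer $N\ge1$, and define
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
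 &\rho&S&\beta&R_u(a)\\ \hline
p\ge2&6N^{-1/p}&p&p\rho^2/8&\frac12\norm a_q^2\\
p<2&3\sqrt{q/N}&500q&16q/N&\sum_j\big(u[j]^{2-p}a[j]^2+|a[j]|^q\big)
\end{array}
\]
together with
\begin{equation}\label{eq:eps}
\kappa=\frac{\log n+S}{N},\qquad \eps(N)=3\rho\min\{1,\kappa\}.
\end{equation}

\paragraph{State.}
The method keeps an iterate $w\in B_p$, weights $\lambda\in\Delta_n$ on the examples, a vector $u\in\R^d_{\ge0}$, and vectors $\theta_1,\dots,\theta_n\in\R^d$. Initially $\lambda$ is uniform and everything else is zero. The \emph{model} $\hat A$ is the matrix with rows
\[
\hat a_i=\argmax_{a\in B_q}\ \{\inp{a}{\theta_i}-R_u(a)\}.
\]
The state determines two trust regions,
\[
\cZ=\{z\in K:D(z,w)\le1/N\},\qquad \cM=\{\mu\in\Delta_n:\KL(\mu,\lambda)\le\kappa\}.
\]

\paragraph{One round.}
Query $Aw$ and $A^\top\lambda$. These two answers determine the biaffine function
\[
\hat F(z,\mu)=\inp{\mu}{b+Aw}+\inp{A^\top\lambda}{z-w}+\inp{\mu-\lambda}{\hat A(z-w)},
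\]
whose error is
\begin{equation}\label{eq:err}
F(z,\mu)-\hat F(z,\mu)=\inp{\mu-\lambda}{(A-\hat A)(z-w)}.
\end{equation}
By the minimax theorem, at least one of the following two cases holds. Use the first that does. (The second holds vacuously if $\cZ$ is empty.)
\begin{enumerate}
\item \emph{Some $z\in\cZ$ has $\hat F(z,\cdot)\ge0$ on $\cM$.} Query $Az$. If $F(z,\cdot)>-\eps$ on $\cM$, take a boosting step. Otherwise pick $\mu\in\cM$ with $F(z,\mu)\le-\eps$ and take a learning step.
\item \emph{Some $\mu\in\cM$ has $\hat F(\cdot,\mu)\le0$ on $\cZ$.} Query $A^\top\mu$. If $F(\cdot,\mu)<\eps$ on $\cZ$, take a mirror step. Otherwise pick $z\in\cZ$ with $F(z,\mu)\ge\eps$, query $Az$, and take a learning step.
\end{enumerate}
The three kinds of step are as follows.
\begin{itemize}
\item \textbf{Mirror step.} Project $w$ on $\{z\in K:F(z,\mu)\ge\eps\}$. If $p<2$, follow this by \emph{damping}: for each $j$ with $|w[j]|>u[j]$, keep the sign of $w[j]$ and replace both $|w[j]|^{p-1}$ and $u[j]^{p-1}$ by their average.
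\item \textbf{Boosting step.} Store $z$, and project $\lambda$ on $\{\mu\in\Delta_n:F(z,\mu)\le-\eps\}$.
\item \textbf{Learning step.} Let $v=z-w$ and $e=(A-\hat A)v$. For every $i$, update
\[
\theta_i\leftarrow\theta_i+\frac{e_i}{2\beta}\,v,\qquad
\lambda_i\leftarrow\frac{\lambda_i\exp(-e_i^2/\rho^2)}{\sum_k\lambda_k\exp(-e_k^2/\rho^2)}.
\]
\end{itemize}
The method stops after $4N$ rounds, or earlier if the set in a projection has no point at finite divergence. It then returns a point with $f\ge-\eps$ in the convex hull of the stored points, or reports failure if there is none. This last operation needs no query.

\begin{remark}
When the constraint $z\in K$ is inactive, the projection in a mirror step reads $\nabla\psi(w^+)=\nabla\psi(w)+\eta A^\top\mu$ for some $\eta\ge0$. This is the $p$-GD update. The model supplies the example weights $\mu$, which $p$-GD would take from the derivative of the loss.
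\end{remark}

\subsection{Main theoretical results}

We count the three kinds of step. A mirror step moves $w$ out of its trust region, so by Lemma~\ref{lem:proj} it brings $w$ closer to any solution. For $p<2$, the vector $u$ bounds the size of each coordinate over the whole run. Damping keeps $u$ bounded in $\ell_p$, so the iterates cannot visit many different coordinates in turn.

\begin{lemma}\label{lem:mirror}
Suppose that $\max_Kf\ge\eps$. Then the projection in each mirror step exists, and there are at most $2N$ mirror steps. If $p<2$, then $u$ is nondecreasing, and $|w|\le u$ and $\norm u_p\le3q$ hold between rounds.
\end{lemma}

Next, we regard each example as an online regression problem. The learner is shown $v$ and must predict $\inp{a_i}{v}$. Its total squared error over the whole run is comparable to the largest possible squared error of a single prediction.

\begin{lemma}\label{lem:learn}
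Suppose that $\max_Kf\ge\eps$. For every $i$, each learning step has $|e_i|\le\rho$, and the sum of $e_i^2$ over all learning steps is at most $S\rho^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. Lemma~\ref{lem:learn} alone does not limit the number of learning steps, because the errors could fall on different examples each time. This is the reason for the update of $\lambda$ in a learning step. It gains the error under the current weights and loses only the error under one fixed comparison distribution.

\begin{prop}\label{prop:feas}
The method makes at most $16N$ queries. If $\eps\ge\eps(N)$ and $\max_Kf\ge\eps$, it returns a point $z\in K$ with $f(z)\ge-\eps$.
\end{prop}

\begin{proof}
Each round makes at most four queries. Suppose that the method fails. By the minimax theorem there is a $\lambda^\star\in\Delta_n$ with $F(z,\lambda^\star)\le-\eps$ for every stored $z$. We track $\KL(\lambda^\star,\lambda)$, which is initially at most $\log n$.

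In a boosting step, the set on which we project contains $\lambda^\star$ and misses $\cM$. By Lemma~\ref{lem:proj}, the projection exists and $\KL(\lambda^\star,\lambda)$ falls by at least $\kappa$.

In a learning step, put $\zeta=e/\rho\in[-1,1]^n$. The chosen pair has $|F(z,\mu)-\hat F(z,\mu)|\ge\eps$, so \eqref{eq:err} and \eqref{eq:eps} give
\[
|\inp{\mu-\lambda}{\zeta}|\ge3\min\{1,\kappa\}.
\]
The left side is at most $2$, so $\kappa<1$. The Gibbs variational inequality and the bound $\exp(t)\le1+t+t^2$ on $[-1,1]$ give
\[
\pm\inp{\mu}{\zeta}\le\KL(\mu,\lambda)+\log\inp{\lambda}{\exp(\pm\zeta)}\le\kappa\pm\inp{\lambda}{\zeta}+\inp{\lambda}{\zeta^2}.
\]
Hence $\inp{\lambda}{\zeta^2}\ge2\kappa$. Since $\exp(-t)\le1-t/2$ on $[0,1]$, the step changes $\KL(\lambda^\star,\lambda)$ by
\[
\inp{\lambda^\star}{\zeta^2}+\log\inp{\lambda}{\exp(-\zeta^2)}\le\inp{\lambda^\star}{\zeta^2}-\kappa.
\]
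By Lemma~\ref{lem:learn}, the terms $\inp{\lambda^\star}{\zeta^2}$ sum to at most $S$ over the run.

As $\KL\ge0$, there are at most $(\log n+S)/\kappa=N$ boosting and learning steps in total. There are at most $2N$ mirror steps. But every projection exists, so the method ran for $4N$ rounds. This is a contradiction.
\end{proof}

\subsection{Convergence rate}

Bisection on the margin turns Proposition~\ref{prop:feas} into an optimization method.

\begin{theorem}[Additive error]\label{thm:add}
Let $1<p<\infty$ and let $K\subset B_p$ be nonempty, compact and convex. For every $T\ge1$, an algorithm with $T$ queries finds $w\in K$ such that
\[
\max_K\gamma-\gamma(w)\le C\cdot
\begin{cases}
T^{-1/p}\min\{1,(\log n+p)/T\},&p\ge2,\\[2pt]
\sqrt{q/T}\,\min\{1,(\log n+q)/T\},&p<2.
\end{cases}
\]
In particular, the error is at most $C_p\,\delta_p(T)$.
\end{theorem}

On separable data, uniform convexity forces every nearly optimal classifier to lie near the maximum-margin direction. We can therefore restart the method on smaller and smaller balls.

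\begin{theorem}[Relative error]\label{thm:rel}
Let $1<p<\infty$. For every $T\ge1$, an algorithm with $T$ queries finds, on every dataset with $\mar>0$, a vector $w\in B_p$ such that
\[
1-\frac{\gamma(w)}{\mar}\le C_p\Big(\frac{\delta_p(T)}{\mar}\Big)^{r/(r-1)},
\qquad
\norm{w-w^\star}_p\le C_p\Big(\frac{\delta_p(T)}{\mar}\Big)^{1/(r-1)}.
\]
Here $w^\star$ is the maximizer of $\gamma$ on $B_p$.
\end{theorem}

Appendix~\ref{app:rates} proves both theorems.

\section{Matching Lower Bounds}\label{sec:lower}

We now show that these bounds on the margin cannot be improved. The hard dataset hides a chain of vectors $h_0,\dots,h_{T+1}$, and each query uncovers at most one link. A good classifier has the same correlation with every $h_j$. The output of the algorithm is orthogonal to the last vector, so its correlations must drop somewhere along the chain, and an example that detects the drop is misclassified.

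If each example covers one link, the drop can be spread over $T$ examples. We arrange for a single example to cover about $\log n$ consecutive links. The links telescope, so that example still has bounded norm, and the margin of the hard dataset grows by a factor $\log n$.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, $T\ge1$ and $n,d\ge(T+2)^4$. Fix an algorithm with $T$ queries, and let $w$ denote its output.
\begin{enumerate}
\item[(a)] There is a dataset with $\mar\ge c\,\delta_p(T)$ and $\gamma(w)\le0$.
\item[(b)] For each $\gamma_0\in(0,\frac12]$ there is a dataset with $\mar\ge\gamma_0$ and
\[
1-\frac{\gamma(w)}{\mar}\ge c\min\Big\{1,\frac{\delta_p(T)}{\gamma_0}\Big\}^{r/(r-1)},
\]
where the exponent is $1$ for $p=\infty$.
\item[(c)] For $p=1$ there is a dataset with $\max_{\Delta_d}\gamma\ge c\,\delta_1(T)\sqrt{\min\{T,\log d\}}$ and $\gamma(w)\le0$.
\end{enumerate}
\end{theorem}

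Theorems~\ref{thm:rel} and~\ref{thm:lower}(b) together give the formula in the abstract, for the class of datasets with margin at least $\gamma\le\frac12$. The additive bounds have the following consequences.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $1<p<\infty$, $0<\gamma\le c_p$ for a small enough $c_p>0$, and $Q=\min\{\gamma^{-r},(\log n/\gamma)^{r/(r+1)}\}$. If $n,d\ge(Q+2)^4$, then separating every dataset with $\mar\ge\gamma$ takes $\Theta_p(Q)$ queries.
\item[(b)] Let $d=n\ge(T+2)^4$. The optimal worst-case additive error after $T$ queries is $\Theta(\min\{1,\log n/T\}^{3/2})$ for $p=1$, and $\Theta(\min\{1,\log n/T\})$ for $p=\infty$.
\item[(c)] Let $n^{-1/3}\le\eps\le c$. Finding a pair of strategies with duality gap at most $\eps$, in an $n\times n$ zero-sum game with payoffs in $[-1,1]$, takes $\Theta(\eps^{-2/3}\log n)$ queries.
\end{enumerate}
\end{corollary}

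The proofs are in Appendix~\ref{app:lower}.

\begin{remark}
For $2\le p<\infty$, the upper bounds use only the differentiability of $\psi$ and $R_u$, inequality \eqref{eq:clarkson} for the norm, and inequality \eqref{eq:bcl} for its dual. All of these hold for Schatten norms \cite{bcl}. The lower bounds transfer by taking diagonal matrices as examples. Hence the same rates are optimal for Schatten-$p$ margins with $2\le p<\infty$.
\end{remark}

\section{Conclusion and Future Work}

We have determined, up to constants, how fast a deterministic first-order method can maximize the $\ell_p$ margin. The exponent is the same for all $1<p\le2$ and deteriorates continuously beyond $p=2$. The potential of $p$-GD suffices to attain it. Three questions remain.
\begin{itemize}
\item Our lower bounds apply to deterministic algorithms only. The hard datasets for $p>2$ have a block structure that random queries may expose, so randomization could improve the exponent there.
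\item For $p=2$ the model $\hat A$ has rank $O(T)$, but for other $p$ it need not have low rank. We do not know whether the optimal rate can be attained with iterations as cheap as those of $p$-GD.
\item Damping acts on coordinates. A matrix version would extend the results to Schatten norms with $p<2$, including the nuclear norm.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:mirror}}

Take $z^\star\in K$ with $f(z^\star)\ge\eps$, and let
\[
\Pi=D(z^\star,w)+D(|z^\star|,u)\ge0.
\]
Initially $\Pi=2\psi(z^\star)\le2$, and only mirror steps change it. The set on which a mirror step projects contains $z^\star$ and misses $\cZ$. By Lemma~\ref{lem:proj}, the projection exists and lowers $\Pi$ by at least $1/N$.

We check that damping does not raise $\Pi$. In a damped coordinate $j$, put $s=|w[j]|^{p-1}$ and $t=u[j]^{p-1}$, so that $s>t$. The part of $\Pi$ that depends on $s$ and $t$ is
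\[
\tfrac1q(s^q+t^q)-s\,\mathrm{sign}(w[j])\,z^\star[j]-t\,|z^\star[j]|.
\]
Replacing $s$ and $t$ by their average does not increase the first term, by convexity. It changes the other two by
\[
\tfrac{s-t}2\big(\mathrm{sign}(w[j])\,z^\star[j]-|z^\star[j]|\big)\le0.
\]
Hence there are at most $2N$ mirror steps.

Damping raises $u[j]$ and lowers $|w[j]|$ to a common value. So $u$ is nondecreasing, $|w|\le u$, and $w$ stays in $B_p$. Finally, H\"older's inequality gives
\[
2\ge\Pi\ge D(|z^\star|,u)\ge\norm u_p^{p-1}\big(\norm u_p/q-1\big),
\]
which is impossible if $\norm u_p>3q$. \qed

\subsection{Proof of Lemma~\ref{lem:learn}}

Fix $i$. Define
\[
R_u^*(\theta)=\max_{a\in B_q}\{\inp a\theta-R_u(a)\},\qquad G=\inp{a_i}{\theta_i}-R_u^*(\theta_i).
\]
Initially $G=0$. Since $a_i\in B_q$, we always have $G\le R_u(a_i)$. Increasing $u$ cannot increase $R_u^*$, so mirror steps do not decrease $G$.

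Let $D_R$ be the Bregman divergence of $R_u$. The optimality of $\hat a_i$ gives $\inp a{\theta_i}-R_u(a)\le R_u^*(\theta_i)-D_R(a,\hat a_i)$ for all $a\in B_q$. Hence, for every $\xi\in\R^d$,
\[
R_u^*(\theta_i+\xi)\le R_u^*(\theta_i)+\inp{\hat a_i}{\xi}+\Omega(\xi),
\qquad
\Omega(\xi)=\sup_{h\in\R^d}\{\inp h\xi-D_R(\hat a_i+h,\hat a_i)\}.
\]
A learning step adds $tv$ to $\theta_i$, where $t=e_i/(2\beta)$ and $e_i=\inp{a_i-\hat a_i}{v}$. It therefore raises $G$ by at least
\begin{equation}\label{eq:gain}
te_i-\Omega(tv).
\end{equation}
Also $|e_i|\le2\norm v_p$, and $D(w+v,w)\le1/N$ because $w+v\in\cZ$.

\paragraph{The case $p\ge2$.}
By \eqref{eq:uc}, $\norm v_p\le2(p/2)^{1/p}N^{-1/p}\le\rho/2$. So $|e_i|\le\rho$. By \eqref{eq:bcl}, $R_u$ is $(q-1)$-strongly convex for $\norm\cdot_q$. Since $(p-1)(q-1)=1$,
\[
\Omega(tv)\le\tfrac{p-1}2t^2\norm v_p^2\le\beta t^2.
\]
The gain \eqref{eq:gain} is thus at least $e_i^2/(4\beta)$. As $G\le\frac12$, we obtain $\sum e_i^2\le2\beta\le S\rho^2$.

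\paragraph{The case $p<2$.}
In the sums below, omit the coordinates with $v[j]=0$. Put $w_s=w+sv$, which lies in $B_p$ for $0\le s\le1$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
D(w+v,w)=(p-1)\int_0^1(1-s)\sum_jv[j]^2\,|w_s[j]|^{p-2}\,ds.
\end{equation}
By H\"older's inequality, $\norm v_p^2\le\norm{w_s}_p^{2-p}\sum_jv[j]^2|w_s[j]|^{p-2}$. Therefore $\frac{p-1}2\norm v_p^2\le1/N$. This gives $\norm v_p\le\rho/2$ and $|e_i|\le\rho$.Next define
\[
\omega(v)=\sum_j\min\big\{v[j]^2u[j]^{p-2},\ |v[j]|^p\big\}=\sum_jv[j]^2\max\{u[j],|v[j]|\}^{p-2},
\]
with $0^{p-2}=\infty$. Since $|w|\le u$, we have $|w_s[j]|\le2\max\{u[j],|v[j]|\}$. So \eqref{eq:taylor} also gives $\frac{p-1}4\omega(v)\le1/N$, and hence $\omega(v)\le4q/N$.

Apply \eqref{eq:uc} with the exponent $q>2$. It shows that
\[
D_R(\hat a_i+h,\hat a_i)\ge\sum_j\big(u[j]^{2-p}h[j]^2+|h[j]/2|^q\big).
\]
Keeping only the first or only the second term, we see that coordinate $j$ contributes at most $\min\{\frac14\xi[j]^2u[j]^{p-2},|2\xi[j]|^p\}$ to $\Omega(\xi)$. Thus $\Omega\le4\omega$, and
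\[
\Omega(tv)\le4\max\{t^2,|t|^p\}\,\omega(v)\le\beta(1+t^2).
\]
The gain \eqref{eq:gain} is therefore at least $e_i^2/(4\beta)-\beta$.

H\"older's inequality with exponents $p/(2-p)$ and $q/2$, together with Lemma~\ref{lem:mirror}, gives $R_u(a_i)\le\norm u_p^{2-p}+1\le3q+1$. There are at most $4N$ learning steps, so
\[
\sum e_i^2\le4\beta\,(3q+1+4N\beta)=\frac{64q\,(67q+1)}N\le\frac{4500q^2}N=S\rho^2.
\]
\qed

\subsection{Proofs of Theorems~\ref{thm:add} and~\ref{thm:rel}}\label{app:rates}

\paragraph{The cost of a sequence of calls.}
Regard $\eps(N)$ in \eqref{eq:eps} as a function of real $N>0$. It decreases continuously from $\infty$ to $0$, it satisfies $\eps(1)>1$, and $N^{3/2}\eps(N)$ is nondecreasing. Its inverse $N(\cdot)$ therefore satisfies $N(s\eps)\le s^{-2/3}N(\eps)$ for $s\ge1$. A call to Proposition~\ref{prop:feas} with tolerance $\eps\le1$, plus one extra query, costs at most $16\lceil N(\eps)\rceil+1\le33N(\eps)$ queries.

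Suppose that we make such calls with tolerances $\eps_k\in[\eps_k',1]$, where $\eps'_{k+1}\le\sqrt{3/4}\,\eps'_k$, and that the budget of $T$ queries runs out during call $k$. Summing a geometric series gives $T\le CN(\eps'_k)$. Hence
\begin{equation}\label{eq:budget}
\eps'_k\le\eps(T/C)\le C^{3/2}\eps(T).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:add}.}
We maintain a point $w\in K$ and numbers $L<U$ with
\[
L\le\gamma(w)\le\max_K\gamma\le U.
\]
Start with any $w\in K$ and $[L,U]=[-1,1]$. Let $W=U-L$ and $M=(L+U)/2$. Call Proposition~\ref{prop:feas} with $b=-M\one$ and tolerance $W/4$.

If the call returns a point, its margin is at least $L+W/4$. We make it the new $w$ and raise $L$ by $W/4$. If the call fails, then $\max_K\gamma<U-W/4$, and we lower $U$ by $W/4$. Each call multiplies $W$ by $3/4$. When the budget runs out, \eqref{eq:budget} gives $W\le C\eps(T)$, which is the claimed bound. \qed

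\paragraph{Proof of Theorem~\ref{thm:rel}.}
Let $w\in B_p$ satisfy $\gamma(w)\ge(1-s)\mar$ with $0\le s\le1$. Since $\gamma$ is concave and positively homogeneous,
\[
\mar\,\Big\lVert\frac{w+w^\star}2\Big\rVert_p\ge\gamma\Big(\frac{w+w^\star}2\Big)\ge\Big(1-\frac s2\Big)\mar.
\]
For $p\ge2$, \eqref{eq:clarkson} then gives $\norm{(w-w^\star)/2}_p^p\le ps/2$. For $p<2$, \eqref{eq:bcl} gives $(p-1)\norm{(w-w^\star)/2}_p^2\le s$. In both cases
\begin{equation}\label{eq:local}
\norm{w-w^\star}_p\le3\sqrt q\,s^{1/r}.
\end{equation}
Taking $s=0$ shows that $w^\star$ is unique.

We again maintain $L\le\gamma(w)\le\mar\le U$, now starting from $w=0$ and $[L,U]=[0,1]$. We may take $s=W/U$ in \eqref{eq:local}, so $w^\star$ is within distance $\sigma=3\sqrt q\,(W/U)^{1/r}$ of $w$. Query $Aw$, and call Proposition~\ref{prop:feas} with
\[
K=\{z\in B_p:w+\sigma z\in B_p\},\qquad b=\frac{Aw-M\one}\sigma,\qquad\eps=\frac W{4\sigma}.
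\]
Then $f(z)=(\gamma(w+\sigma z)-M)/\sigma$, and $(w^\star-w)/\sigma\in K$. If the call returns $z$, replace $w$ by $w+\sigma z$ and raise $L$ by $W/4$. If it fails, lower $U$ by $W/4$. The invariant is preserved in both cases.

Since $\mar\le U\le1$, the tolerance satisfies
\[
1\ge\eps=\frac{W^{1-1/r}U^{1/r}}{12\sqrt q}\ge\eps':=\frac{\mar}{12\sqrt q}\Big(\frac W{\mar}\Big)^{1-1/r}.
\]
Each call multiplies $\eps'$ by $(3/4)^{1-1/r}\le\sqrt{3/4}$. When the budget runs out, \eqref{eq:budget} gives $(W/\mar)^{1-1/r}\le C_p\,\delta_p(T)/\mar$. The first claim follows because $1-\gamma(w)/\mar\le W/\mar$. The second follows from \eqref{eq:local}. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following elementary fact twice.
\begin{quote}
$(\ast)$ Intersect a cube $[-1,1]^J$ with a linear subspace of codimension at most $M$. Every extreme point of the intersection has at most $M$ coordinates different from $\pm1$.
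\end{quote}
Indeed, otherwise some nonzero vector of the subspace is supported on those coordinates, and the point can be moved along it in both directions.

Put $m=T+1$. We may assume that the algorithm makes exactly $T$ queries, and we treat its output $w$ as a right query with number $m$. Let
\[
k=\min\{m,\lfloor\log_4\sqrt n\rfloor\},\qquad G=\lceil m/k\rceil,\qquad\alpha=1/G.
\]
Then $k\ge\frac16\min\{m,\log n\}$ and $\alpha\ge k/(2m)$. Consequently
\begin{equation}\label{eq:nu}
\nu:=\frac{\alpha}{20\,(m+1)^{1/r}}\ge c\,\delta_p(T).
\end{equation}

\paragraph{Step 1: the resisting oracle.}
Fix $\gamma_0\in[0,\frac12]$. We will choose $\bar h,h_0,\dots,h_m\in B_q$ and $s_1,\dots,s_m\in[-1,1]^n$, and set
\[
A_t=\gamma_0\one\bar h^\top+\frac1{10}\Big(\alpha\one h_0^\top+\sum_{j=1}^ts_j(h_j-h_{j-1})^\top\Big),\qquad A=A_m.
\]
The vectors $\bar h$ and $h_0$ are chosen in advance. On receiving query $t$, we choose $h_t$ orthogonal to all right queries so far, and $s_t$ orthogonal to all left queries so far. In both cases this includes query $t$. We then answer with $A_t$.

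These answers agree with $A$. For $j>t$, the vector $h_j-h_{j-1}$ is orthogonal to the right queries numbered at most $t$, and $s_j$ is orthogonal to the left ones. So the algorithm, run on $A$, makes the same queries and outputs $w$. Moreover $\inp{h_m}{w}=0$.

\paragraph{Step 2: the vectors $s_j$.}
Split $\{1,\dots,m\}$ into $G$ intervals of length at most $k$. Give each interval its own block of $m4^k$ rows. This is possible because $Gm4^k\le m^2\sqrt n\le n$.

At the start of an interval, let $I$ be its whole block. Choose $s_j$ to be an extreme point of the set of vectors in $[-1,1]^I$ that are orthogonal to the left queries so far, and extend it by zero. If $|I|\ge2m$, then by $(\ast)$ at least $|I|/2$ of its entries are $\pm1$. Replacing $s_j$ by $-s_j$ if necessary, at least $|I|/4$ entries equal $1$. Replace $I$ by the set of these entries.

Before each of the at most $k$ choices in an interval we have $|I|\ge4m$. So the construction can continue, and $I$ is nonempty at the end of the interval. This has three consequences.

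\emph{The rows lie in $B_q$.} For a row $i$ in the block of an interval $\{j_0+1,\dots,j_1\}$, the entries $s_j[i]$ vanish outside that interval. Inside it they consist of a run of ones, then one number $\tau\in[-1,1]$, then zeros. Hence, for some $l$,
\[
\sum_js_j[i](h_j-h_{j-1})=(h_{l-1}-h_{j_0})+\tau(h_l-h_{l-1}),
\]
which has $\ell_q$ norm at most $4$. For rows outside the blocks the sum is zero. So $\norm{a_i}_q\le\frac12+\frac{1+4}{10}=1$.

\emph{The output has margin at most $\gamma_0$.} For each interval $\{j_0+1,\dots,j_1\}$, take a row that remains in $I$ at its end. That row equals
\[
\gamma_0\bar h+\tfrac1{10}(\alpha h_0+h_{j_1}-h_{j_0}).
\]
Since $\alpha=1/G$, the average of these $G$ rows is $\gamma_0\bar h+\frac\alpha{10}h_m$. Therefore
\begin{equation}\label{eq:alg}
\gamma(w)\le\gamma_0\inp{\bar h}w\le\gamma_0.
\end{equation}

\emph{Equal correlations give a large margin.} If $\inp{h_j}z=\chi$ for all $j=0,\dots,m$, then
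\begin{equation}\label{eq:opt}
\gamma(z)=\gamma_0\inp{\bar h}z+\alpha\chi/10.
\end{equation}
It remains to choose the $h_j$ so that such a $z$ can have small norm.

\paragraph{Step 3: the vectors $h_j$ for $p>2$.}
Let $\bar h$ be the first coordinate vector. Give each $h_j$ its own set of $m+1$ further coordinates, which is possible as $d\ge1+(m+1)^2$. There are at most $m$ orthogonality constraints, so we can choose $h_j$ supported on its set with $\norm{h_j}_q=1$.

Let $h_j^*$ be supported on the same set, with $\norm{h_j^*}_p=\inp{h_j}{h_j^*}=1$. The vector $z=\chi_0\bar h+\chi\sum_jh_j^*$ has norm $\norm{(\chi_0,(m+1)^{1/p}\chi)}_p$. Maximizing \eqref{eq:opt} over such $z\in B_p$ gives
\[
\mar\ge(\gamma_0^q+\nu^q)^{1/q}.
\]
With $\gamma_0=0$, this and \eqref{eq:nu}--\eqref{eq:alg} prove (a). With $\gamma_0>0$, put $x=(\nu/\gamma_0)^q$. Since $q<2$,
\[
1-\frac{\gamma(w)}{\mar}\ge1-(1+x)^{-1/2}\ge\tfrac14\min\{1,x\}.
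\]
This proves (b), because $q=r/(r-1)$ here.

\paragraph{Step 4: the vectors $h_j$ for $p\le2$.}
Fix a number $\vartheta>0$ such that
\begin{equation}\label{eq:theta}
\vartheta^2\le m+1,\qquad 8(m+1)\exp(\vartheta^2)\le d,
\end{equation}
and put $\eta=\vartheta/\sqrt{m+1}\le1$. Every $\vartheta\le1$ is allowed, since $d\ge(m+1)^4$ and $m\ge2$. We take $\bar h=d^{-1/q}\one$ and $h_j=d^{-1/q}g_j$, where $g_j\in[-1,1]^d$.

We build the $g_j$ together with distributions $\pi_j\in\Delta_d$, starting from the uniform distribution $\pi_{-1}$. For $j=0,\dots,m$, let $g_j$ be an extreme point of the set of vectors in $[-1,1]^d$ that are orthogonal to
\[
\text{the right queries so far},\qquad\pi_{j-1},\qquad\pi_{j-1}^2,\qquad\pi_{j-1}g_l\quad(0\le l<j).
\]
These are at most $2m+2$ constraints. Define
\[
V_j=\inp{\pi_{j-1}}{g_j^2},\qquad\pi_j=\pi_{j-1}\Big(\one+\frac\eta{2V_j}\,g_j\Big).
\]
We claim that
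\begin{equation}\label{eq:pi}
\pi_j\in\Delta_d,\qquad\norm{\pi_j}_2^2\le\frac{(1+\eta^2)^{j+1}}d\le\frac{\exp(\vartheta^2)}d,\qquad\inp{g_l}{\pi_j}=\frac\eta2\quad(0\le l\le j).
\end{equation}
This holds for $j=-1$. Assume it for $j-1$. By $(\ast)$, the Cauchy--Schwarz inequality and \eqref{eq:theta},
\[
1-V_j\le\sqrt{2m+2}\,\norm{\pi_{j-1}}_2\le\tfrac12.
\]
So $\eta/(2V_j)\le\eta\le1$, and $\pi_j\ge0$. Orthogonality to $\pi_{j-1}$ shows that $\pi_j$ has mass one and that $\inp{g_j}{\pi_j}=\eta/2$. Orthogonality to $\pi_{j-1}^2$ gives $\norm{\pi_j}_2^2\le(1+\eta^2)\norm{\pi_{j-1}}_2^2$. Orthogonality to $\pi_{j-1}g_l$ preserves the earlier inner products. This proves \eqref{eq:pi}.

Take $z=d^{1/q}\pi_m$. Then $\inp{\bar h}z=1$ and $\inp{h_j}z=\eta/2$ for all $j$. Interpolating between $\ell_1$ and $\ell_2$ gives $\norm z_p\le d^{1/q}\norm{\pi_m}_2^{2/q}\le\exp(\vartheta^2/q)$. By \eqref{eq:opt},
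\begin{equation}\label{eq:final}
\gamma(z)=\gamma_0+\nu\vartheta,\qquad\mar\ge(\gamma_0+\nu\vartheta)\exp(-\vartheta^2/q).
\end{equation}

For (a), take $\gamma_0=0$ and $\vartheta=1$.

For (b), put $x=\min\{1,\nu/\gamma_0\}$ and take $\vartheta=x/2$. Since $q\ge2$,
\[
\log(\mar/\gamma_0)\ge\log(1+x^2/2)-x^2/8\ge x^2/4.
\]
With \eqref{eq:alg}, this gives $1-\gamma(w)/\mar\ge1-\exp(-x^2/4)\ge x^2/5$.

For (c), we have $q=\infty$, so $z=\pi_m\in\Delta_d$. Take $\gamma_0=0$ and $\vartheta^2=\min\{m+1,\frac14\log d\}$. This satisfies \eqref{eq:theta}, because $8(m+1)\le(m+1)^3\le d^{3/4}$. The claim follows from \eqref{eq:nu}, \eqref{eq:alg} and \eqref{eq:final}. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) By Theorem~\ref{thm:add}, the data can be separated once $C_p\,\delta_p(T)<\gamma$. By Theorem~\ref{thm:lower}(a), this is impossible while $c\,\delta_p(T)\ge\gamma$. The solution of $\delta_p(T)=\gamma$ is $T=Q$. Changing $\gamma$ by a constant factor changes this solution by a factor that depends only on $p$.

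(b) The lower bounds are Theorem~\ref{thm:lower}(c) for $p=1$ and Theorem~\ref{thm:lower}(a) for $p=\infty$. An error of at most $2$ needs no query, so it remains to prove the upper bounds without the minimum. We do this for all $d\ge2$.

For $p=\infty$, let $p_0=\max\{2,\log d\}$. Then $\frac13B_\infty\subset B_{p_0}$, and the rows lie in the dual ball. Theorem~\ref{thm:add}, with exponent $p_0$ and $K=\frac13B_\infty$, gives error $C\log(nd)/T$.

For $p=1$, let $q_0=\max\{3,\log d\}$ and let $p_0$ be its conjugate. The rows of $A/3$ lie in $B_{q_0}$, and $\Delta_d\subset B_1\subset B_{p_0}$. Theorem~\ref{thm:add} gives error $C\sqrt{\log d}\,\log(nd)/T^{3/2}$, both for $K=B_1$ and for $K=\Delta_d$.

(c) Apply the last bound with $K=\Delta_n$, once to $A$ and once to $-A^\top$. This gives strategies with duality gap at most $\eps$ after $O(\eps^{-2/3}\log n)$ queries.

Conversely, in a pair with gap at most $\eps$, the maximizing strategy $w$ satisfies $\gamma(w)\ge\max_{\Delta_n}\gamma-\eps$. Let $T=\lfloor c'\eps^{-2/3}\log n\rfloor$ for a small absolute constant $c'$. If $\eps$ is small enough and $\eps\ge n^{-1/3}$, then $\log n\le T\le n^{1/4}-2$. Theorem~\ref{thm:lower}(c) gives a game in which $\gamma(w)\le0$ and $\max_{\Delta_n}\gamma\ge c\,(\log n/T)^{3/2}>\eps$. So $T$ queries do not suffice. \qed

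\end{document}
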